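\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{claim}{Claim}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\cW}{\mathcal{W}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ulR}{\underline{R}}
\newcommand{\ulM}{\underline{M}}
\newcommand{\ula}{\underline{a}}
\newcommand{\Rone}{\mathcal{R}_{\underline{1}}}
\newcommand{\Rth}{\mathcal{R}_{\theta}}
\newcommand{\Rin}{\mathcal{R}^{\rm in}_{\theta}}
\newcommand{\Rout}{\mathcal{R}^{\rm out}_{\theta}}
\newcommand{\bx}{{\bf x}}
\newcommand{\by}{{\bf y}}
\newcommand{\bmm}{{\bf m}}
\newcommand{\bg}{{\bf g}}

\begin{document}

\title{How Far Beyond Capacity?\\ Sharp Bounds on the Time-Rate Region}
\author{Claude}
\date{Autonomous unpublished manuscript}
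\maketitle

\begin{abstract}
The time-rate region of Langberg and Effros describes the rates that a memoryless network supports when each demand has its own decoding time. They gave an inner bound in terms of the traditional capacity regions of the channel and showed that it is not tight. In this work, we determine how much these capacity regions reveal about the time-rate region, for finite alphabets and vanishing average error. We prove that the inner bound is always within a factor $e$ of optimal. No bound based on the capacity regions of the channel can guarantee less: we construct pairs of channels that have the same capacity region for {\em every} choice of messages, side information and demands, but whose optimal rates under deadlines differ by factors arbitrarily close to $e$. If messages also arrive at different predetermined times, the factor is unbounded. Its worst-case value is within $1$ of $\log_2(eK)$, where the integer $K$ bounds the ratio of the longest time window to the shortest. For each fixed set of windows, the exact worst-case factor is the value of an explicit linear program.
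\end{abstract}

\section{Introduction}
\label{sec:intro}
A capacity region describes communication in which all receivers share one decoding time. Langberg and Effros~\cite{LE} defined the {\em time-rate region} of a general memoryless network, in which node $v_j$ must decode message $m_i$ within $\sigma_{ij}n$ channel uses. To bound this region, they split the messages, cut time into phases at the deadlines, and run an ordinary block code in each phase. Parts decoded earlier serve as side information. The resulting inner bound depends on the channel only through its traditional capacity regions. They showed by example that the bound is not tight, and left its improvement open.

Two questions follow. How much can concatenation lose? And is the loss a defect of the scheme, or does the time-rate region contain information that capacity regions do not? To make the second question precise, let the {\em capacity profile} of a channel be the list of its capacity regions for all message sets, all placements of the messages at the nodes, and all demands.

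In this work, we answer both questions for finite-alphabet networks under vanishing average error. We also allow messages to arrive at different predetermined times, so that each demand has a {\em window} running from arrival to deadline. With each finite set $\cI$ of windows we associate the value $\rho(\cI)$ of a linear program that does not involve the channel, and we prove the following.
\begin{itemize}
\item On every network, concatenation achieves the time-rate region scaled by $1/\rho(\cI)$ (Theorem~\ref{the:approx}).
\item For every $\cI$, there are two channels with the same capacity profile whose optimal symmetric rates with windows $\cI$ differ by exactly the factor $\rho(\cI)$. The demands that separate them are unicast (Theorem~\ref{the:twins}).
\item In the model of~\cite{LE}, where all messages are present at time zero, the supremum of $\rho(\cI)$ is $e$. For two deadlines it is $4/3$. With arrivals, and window lengths within an integer factor $K$ of each other, the supremum lies within $1$ of $\log_2(eK)$ (Theorem~\ref{the:value}).
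\end{itemize}

Thus the time-rate region is not a function of the capacity profile, and concatenation has the best worst-case guarantee among all inner bounds that are. For deadlines alone, capacity is accurate up to a constant that is independent of the numbers of nodes, messages and deadlines. With arrivals, there is no such constant.

The paper is organized as follows. Section~\ref{sec:model} gives the model and defines $\rho$, and Section~\ref{sec:prior} discusses earlier work. Section~\ref{sec:bounds} proves the approximation. Section~\ref{sec:tight} constructs the two channels, and shows that for deadlines alone concatenation already loses the full factor on an erasure broadcast channel. Section~\ref{sec:value} evaluates $\rho$, and Section~\ref{sec:conclude} concludes.

\section{Model}
\label{sec:model}
We follow the notation of~\cite{LE}. Vectors are underlined, random variables are bold, and $[r]=\{1,\dots,\lfloor r\rfloor\}$. Information is measured in bits.

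\subsection{Network Communication Problem}
A discrete memoryless channel $\cW$ has nodes $v_1,\dots,v_\ell$, a finite input and output alphabet at each node, and a transition law $W(\underline{y}|\underline{x})$. A problem $\cN=(\cW,\ulM,H,S)$ adds independent uniform messages $\ulM=(m_i:i\in[k])$ and binary matrices $H=[h_{ij}]$ and $S=[s_{ij}]$. Node $v_j$ {\em holds} $m_i$ if $h_{ij}=1$ and {\em demands} it if $s_{ij}=1$. A demand for a message that the node holds is vacuous, and we delete all such demands.

\subsection{Time-rate region}
A {\em timing} $\theta$ consists of an arrival time $\alpha_i\ge0$ for each message and a deadline $\sigma_{ij}>\alpha_i$ for each demand. It is known when the code is designed. In a code of rate $\ulR$ and blocklength $n$, message $m_i$ takes values in $[2^{R_in}]$ and is available to its holders at the times $\tau>\alpha_in$. The input of a node at time $\tau$ is a function of its available messages and its outputs before time $\tau$. For each demand $(i,j)$, node $v_j$ estimates $m_i$ at time $\lfloor\sigma_{ij}n\rfloor$ from its available messages and its outputs so far. An error occurs if any estimate is wrong.

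\begin{definition}
$\Rth(\cN)$ is the set of $\ulR\ge0$ such that, for all $\varepsilon,\delta>0$ and all large $n$, some code with rates $\max(R_i-\delta,0)$ and deadlines $\sigma_{ij}+\delta$ has error probability at most $\varepsilon$.
\end{definition}

When all $\alpha_i=0$, this is the region $\mathcal{R}_{\underline\sigma}(\cN)$ of~\cite{LE}. When also all $\sigma_{ij}=1$, it is the traditional capacity region $\Rone(\cN)$. We use the standard facts that $\Rone(\cN)$ is closed, permits time-sharing, and is preserved when rates are lowered. In converses we take codes with $n\to\infty$ and $\varepsilon,\delta\to0$, and $o(\cdot)$ refers to this limit.

\subsection{Capacity profile}
\begin{definition}
The {\em capacity profile} of $\cW$ is the map $(\ulM,H,S)\mapsto\Rone(\cW,\ulM,H,S)$, defined for all finite message sets and all $H$ and $S$.
\end{definition}

\subsection{Windows and the factor $\rho$}
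The {\em window} of demand $(i,j)$ is $I_{ij}=(\alpha_i,\sigma_{ij}]$. The {\em pattern} $\cI$ is the finite, nonempty set of all windows. Let $t_0<\dots<t_\Lambda$ be their distinct endpoints. {\em Phase} $\lambda\in[\Lambda]$ is the interval $(t_{\lambda-1},t_\lambda]$, of length $d_\lambda$. For $A\subseteq[\Lambda]$, let $d(A)=\sum_{\lambda\in A}d_\lambda$.

A {\em span} is a nonempty set of consecutive phases, which we identify with their union. Every window is a span. A {\em pair} $(\lambda,J)$ consists of a span $J$ and a phase $\lambda\in J$. It {\em serves} window $I$ if $\lambda\in I\subseteq J$.

\begin{definition}
$\rho(\cI)$ is the least $\rho$ for which there are numbers $\xi_{\lambda,J}\ge0$, one for each pair, such that
\begin{align}
\sum_{J\ni\lambda}d(J)\,\xi_{\lambda,J}&\le\rho\,d_\lambda&&\text{for all }\lambda\in[\Lambda],\label{eq:time}\\
\sum_{(\lambda,J)\text{ serves }I}\xi_{\lambda,J}&\ge1&&\text{for all }I\in\cI.\label{eq:cover}
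\end{align}
\end{definition}

Informally, suppose that a block code of length $d(J)$ can satisfy all demands whose windows lie in $J$. Then $\xi_{\lambda,J}$ is the fraction of the data sent with this code during phase $\lambda$.

\section{Related work}
\label{sec:prior}

\subsection{Communication with deadlines}
The closest work is~\cite{LE}, which supplies the model without arrivals and the inner bound studied here. Its example of non-tightness concerns that particular bound. It gives no limit on the loss, and it leaves open whether a better use of the capacity profile could remove the loss.

Exact regions are known in special cases, including static broadcasting~\cite{SF} and single-source multicast~\cite{LMKE}. Liu and Erkip~\cite{LiuErkip} derive the completion-time region of the two-user multiple access channel from its capacity region. They also give a relay example in which independent phases are suboptimal. Arrivals and deadlines have been studied for multiple access and broadcast channels~\cite{VSL,NEGP}. Network equivalence~\cite{KEM} gives a different setting in which capacity is a sufficient description: an independent point-to-point link can be replaced by a bit pipe of the same capacity.

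\subsection{Online bidding and scheduling}
The constant $e$ comes from online algorithms. It is the optimal ratio for randomized online bidding~\cite{CKNY}, attained by randomized geometric doubling as in~\cite{KRT}. Without arrivals, \eqref{eq:time}--\eqref{eq:cover} is a close relative of the linear program of Chrobak, Kenyon, Noga and Young~\cite{CKNY}, and our evaluation of its supremum adapts their analysis. Geometric batching is common in scheduling~\cite{CPS,LLM}, and intervals dilated by $e$ appear in speed scaling~\cite{BKP}.

The lower bounds in that literature restrict the permitted strategies. Here we need a bound on all codes, together with a second channel that evades the bound and has the same capacity profile. For the latter we use two-party additive secret sharing (cf.~\cite{Shamir}).

\section{Inner and outer bounds on the time-rate region}
\label{sec:bounds}
Fix a problem $\cN=(\cW,\ulM,H,S)$ and a timing $\theta$ with pattern $\cI$. We define two regions that depend on $\cW$ only through its capacity profile.

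\vspace{2mm}\noindent
{\bf $\bullet$ The inner region:}
Split each $m_i$ into sub-messages $m_{(i,\ula)}$ with labels $\ula\in[\Lambda+1]^\ell$. Entry $a_j$ is the phase in which $v_j$ decodes the sub-message, and $\Lambda+1$ means never. We require $a_j\in I_{ij}$ whenever $s_{ij}=1$, and no entry may be a phase that starts before $\alpha_i$.

Let $\cN_\lambda$ be the problem on $\cW$ whose messages are the sub-messages with some entry equal to $\lambda$. In $\cN_\lambda$, node $v_j$ demands those with $a_j=\lambda$, and holds those with $h_{ij}=1$ or $a_j<\lambda$. Let $\Rin(\cN)$ be the set of $\ulR$ that can be split so that, for each $\lambda$, the rates of the messages of $\cN_\lambda$ lie in $d_\lambda\Rone(\cN_\lambda)$. Without arrivals, this is exactly the inner bound of~\cite[Theorems 4.1 and 4.2]{LE}.

\vspace{2mm}\noindent
{\bf $\bullet$ The outer region:}
For a span $J$, obtain $\cN^J$ from $\cN$ by keeping only the demands with $I_{ij}\subseteq J$. Let
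$$
\Rout(\cN)=\bigcap_J d(J)\,\Rone(\cN^J).
$$

To compare the regions, we must turn a solution of \eqref{eq:cover} into a splitting of each message that suits all of its receivers. The windows of one message share their left endpoint, so they are nested, and the following claim applies.

\begin{claim}
\label{claim:split}
Let $\xi$ satisfy \eqref{eq:cover}, and let $I_1\subset\dots\subset I_r$ be windows. There are sets $P_{\lambda,J}\subseteq[0,1)$, each a finite union of intervals of total length at most $\xi_{\lambda,J}$, such that for every $p\in[r]$ the sets of the pairs serving $I_p$ cover $[0,1)$.
\end{claim}

\begin{proof}
Start with empty sets. In step $p=1,\dots,r$ we enlarge only the sets of pairs serving $I_p$, in such a way that these sets then {\em partition} $[0,1)$.

Before step $p$, a pair that serves $I_p$ and has a nonempty set also serves some earlier window. By nesting, it serves $I_{p-1}$. The sets of the pairs serving $I_p$ are therefore disjoint. If their total length is $u$, the uncovered part has length $1-u$. By \eqref{eq:cover}, their unused allowances sum to at least $1-u$, so we can divide the uncovered part among them. Later steps only enlarge sets and so preserve the cover.
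\end{proof}

\begin{theorem}
\label{the:approx}
For every problem $\cN$ and every timing $\theta$ with pattern $\cI$,
$$
\frac{\Rout(\cN)}{\rho(\cI)}\subseteq\Rin(\cN)\subseteq\Rth(\cN)\subseteq\Rout(\cN).
$$
\end{theorem}

\begin{proof}
The middle inclusion is proved as in~\cite{LE}. Run a code for $\cN_\lambda$ in phase $\lambda$, with earlier estimates as side information. All messages of $\cN_\lambda$ have arrived by then, and a union bound over the phases controls the error.

For the last inclusion, fix a span $J=(t,t']$ and a code for $\cN$ with deadlines $\sigma_{ij}+\delta$ and error at most $\varepsilon$. Let ${\bf z}$ consist of the messages with $\alpha_i<t$ and all channel outputs up to time $\lfloor tn\rfloor$. The other messages are independent of ${\bf z}$, and they include every message demanded in $\cN^J$. Choose a value of ${\bf z}$ with conditional error at most $\varepsilon$, and build it into all encoders and decoders. Since the channel is memoryless, the rest of the code solves $\cN^J$ with error at most $\varepsilon$ in at most $(d(J)+\delta)n+1$ uses. It ignores the actual messages with $\alpha_i<t$, which nobody demands in $\cN^J$. Hence $\Rth(\cN)\subseteq d(J)\Rone(\cN^J)$.

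For the first inclusion, let $\ulR\in\Rout(\cN)$, and let $\xi$ satisfy \eqref{eq:time} and \eqref{eq:cover} with $\rho=\rho(\cI)$. Give $m_i$ rate $R_i/\rho$ and spread its bits evenly over $[0,1)$. Rounding affects only $O(1)$ bits. Apply Claim~\ref{claim:split} to the windows of $m_i$ to obtain sets $P^i_{\lambda,J}$.

Label each point $\omega\in[0,1)$ as follows. If $s_{ij}=1$, let $a_j$ be the least $\lambda$ such that $\omega\in P^i_{\lambda,J}$ for some pair $(\lambda,J)$ serving $I_{ij}$. Otherwise let $a_j=\Lambda+1$. The bits with label $\ula$ form $m_{(i,\ula)}$. This is a permitted splitting.

We solve $\cN_\lambda$ by time-sharing. For each span $J\ni\lambda$ with $\xi_{\lambda,J}>0$, devote $nd(J)\xi_{\lambda,J}/\rho$ uses to a code for $\cN^J$. Its $i$th message consists of the bits in $P^i_{\lambda,J}$ that are present in $\cN_\lambda$. There are at most $n\xi_{\lambda,J}R_i/\rho$ such bits. The required rate vector is thus at most $\ulR/d(J)$, which lies in $\Rone(\cN^J)$. By \eqref{eq:time}, the total number of uses is at most $nd_\lambda$.

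If $v_j$ demands a bit of $m_i$ in $\cN_\lambda$, that bit lies in $P^i_{\lambda,J}$ for some $J\supseteq I_{ij}$. Then $(i,j)$ is a demand of $\cN^J$, so the bit is delivered. This shows that $\ulR/\rho\in\Rin(\cN)$.
\end{proof}

\section{Theorem~\ref{the:approx} is tight}
\label{sec:tight}
Fix a pattern $\cI$ and let $c=\min_\lambda d_\lambda$. We construct two channels, $\cW^+$ and $\cW^-$. In both, data can be sent directly to its destination. In $\cW^+$ it can also travel in hops, at the same total cost. Hops help to meet deadlines, because each can be made in a different phase. Between hops the data is secret-shared, so no intermediate node learns anything. This will keep the hops from changing any capacity region, even when intermediate nodes hold or demand messages.

\vspace{2mm}\noindent
{\bf $\bullet$ The channels $\cW^+$ and $\cW^-$:}
The two channels have the same nodes and alphabets. When a window $I$ is under discussion, $f$ and $b$ denote its first and last phases.
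\begin{itemize}
\item {\bf Nodes:} There is one {\em controller} $z$. Each window $I$ has a {\em terminal} $v_I$ and a {\em chain} with one level for each $\lambda\in I$. Level $\lambda$ consists of two nodes $u_{I,\lambda}$ and $u'_{I,\lambda}$. In addition, $z$ belongs to the last level of every chain.
\item {\bf Inputs:} Each node of a chain sends one bit into that chain, so $z$ sends a separate bit into each chain. Let $B_{I,\lambda}$ be the XOR of the bits sent into chain $I$ by its level $\lambda$. The controller also selects a {\em mode} $q$. Terminals have no input.
\item {\bf Modes:} For each $\lambda\in[\Lambda]$ there is a mode ${\rm hop}(\lambda)$, with {\em footprint} $\{\lambda\}$. For each nonempty $A\subseteq[\Lambda]$ there is a mode ${\rm direct}(A)$, with footprint $A$. We write $F_q$ for the footprint of $q$.
\item {\bf State:} In each use, the channel draws a vector $\bg$ of independent bits, one for each mode, with $\Pr[\bg_q=1]=c/d(F_q)$. It is independent of the inputs. The use is {\em active} if $\bg_q=1$ for the selected mode $q$.
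\item {\bf Outputs:} Each node receives $\bg$ and one further bit.
\end{itemize}
The further bits are independent and uniform, with the following exceptions in an active use.
\begin{enumerate}
\item[(D)] In mode ${\rm direct}(A)$, for each $I$ with $b\in A$, terminal $v_I$ receives the XOR of $B_{I,\lambda}$ over all $\lambda\in I$ such that $\{\lambda,\dots,b\}\subseteq A$.
\item[(H)] In mode ${\rm hop}(\lambda)$, the following happens for each $I\ni\lambda$. If $\lambda=b$, then $v_I$ receives $B_{I,b}$. Otherwise $u_{I,\lambda+1}$ receives a fresh uniform bit ${\bf k}$, and $u'_{I,\lambda+1}$ receives ${\bf k}\oplus B_{I,\lambda}$.
\end{enumerate}
Channel $\cW^+$ has both exceptions. Channel $\cW^-$ has only (D).

\vspace{2mm}\noindent
{\bf $\bullet$ Their capacity profiles:}
Let $(\ulM,H,S)$ be arbitrary. Call $m_i$ {\em admissible} if only terminals demand it and, for each terminal $v_I$ that does, some node of chain $I$ holds it. In that case let ${\rm top}_I(i)$ be the highest level of chain $I$ that contains a holder. For $\lambda\in I$, let $L_{I,\lambda}$ be the total rate of the admissible messages demanded by $v_I$ with ${\rm top}_I(i)\le\lambda$. Let $L_\lambda=\max_{I\ni\lambda}L_{I,\lambda}$, or $0$ if no window contains $\lambda$.

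\begin{claim}
\label{claim:profile}
For both $\cW^+$ and $\cW^-$, the capacity region for $(\ulM,H,S)$ consists of the $\ulR\ge0$ that vanish on inadmissible messages and satisfy
\begin{equation}
\sum_{\lambda\in[\Lambda]}d_\lambda L_\lambda\le c.\label{eq:cap}
\end{equation}
\end{claim}

\begin{proof}
{\em Converse.} We use the cut-set bound~\cite{EK}. Let $T$ be a set of nodes, and let $D$ be a set of messages, each demanded in $T$ and not held in $T$. Conditioning on the messages outside $D$ and applying Fano's inequality gives
$$
n\sum_{i\in D}R_i\le\sum_{\tau=1}^n I(\bx^\tau_{T^c};\by^\tau_T\mid\bx^\tau_T)+o(n),
$$
under the distribution induced by the code.

If $T$ is a single node other than a terminal, the law of its output does not depend on the inputs. If $T$ consists of $v_I$ and all of chain $I$, including $z$, the law of $\by_T$ depends only on $\bx_T$. In both cases every term vanishes. Inadmissible messages therefore have rate zero.

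Let $p^\tau_\lambda$ be the probability that use $\tau$ is active and its footprint contains $\lambda$. For $\lambda\in I$, let $T$ consist of $v_I$ and the levels of chain $I$ above $\lambda$. We show that the $\tau$th term is at most $p^\tau_\lambda$. Since $\bg$ is independent of the inputs, we may condition on it.

If $\lambda=b$, then $T=\{v_I\}$. Given all inputs and $\bg$, the bit received by $v_I$ is uniform unless the use is active and its footprint contains $b$. The term is thus at most $1-(1-p^\tau_b)=p^\tau_b$.

If $\lambda<b$, then $z\in T$, so $\bx_T$ determines the mode. Given $\bx_T$ and $\bg$, the law of $\by_T$ can depend on $\bx_{T^c}$ only in an active use of ${\rm hop}(\lambda)$, or of ${\rm direct}(A)$ with $A\supseteq\{\lambda,\dots,b\}$. In either case it depends on $\bx_{T^c}$ through a single bit, and the footprint contains $\lambda$. The term is again at most $p^\tau_\lambda$.

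The messages counted in $L_{I,\lambda}$ are not held in $T$. Maximizing over $I$ gives $nL_\lambda\le\sum_\tau p^\tau_\lambda+o(n)$. Now \eqref{eq:cap} follows, since for every $\tau$,
$$
\sum_\lambda d_\lambda p^\tau_\lambda=\sum_q\Pr[{\bf q}^\tau=q]\,d(F_q)\,\frac{c}{d(F_q)}=c.
$$

{\em Achievability.} We use only direct modes, on which the channels agree. By closure, assume that \eqref{eq:cap} is strict, and let $m_i$ have $\lfloor nR_i\rfloor$ bits. Transmission proceeds in slots $s=1,\dots,\lfloor n\max_\lambda L_\lambda\rfloor$. In slot $s$ the controller selects ${\rm direct}(A_s)$, where
$$
A_s=\{\lambda:nL_\lambda\ge s\}.
$$
All inputs are repeated until an active use ends the slot. Every node sees $\bg$, so the nodes stay synchronized. The slot lengths are independent geometric variables with bounded means. Their expected sum is
$$
\frac1c\sum_sd(A_s)\le\frac nc\sum_\lambda d_\lambda L_\lambda.
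$$
By Chebyshev's inequality, all slots end by time $n$ with probability tending to one.

For each $I$, list the bits demanded by $v_I$ in nondecreasing order of ${\rm top}_I$. Suppose that the $s$th bit belongs to a message with ${\rm top}_I(i)=\mu$. For $\mu\le\lambda\le b$ we have
$$
s\le nL_{I,\mu}\le nL_{I,\lambda}\le nL_\lambda,
$$
so $\{\mu,\dots,b\}\subseteq A_s$. In slot $s$, one holder at level $\mu$ sends this bit into chain $I$, and all other inputs to that chain are zero. By (D), terminal $v_I$ receives the bit. Different chains do not interfere.
\end{proof}

\vspace{2mm}\noindent
{\bf $\bullet$ Their time-rate regions:}
For each window $I=(\alpha,\sigma]$, introduce one message $m_I$. It is held only by $u_{I,f}$, arrives at time $\alpha$, and is demanded only by $v_I$, with deadline $\sigma$. The {\em symmetric rate} of a channel is the largest $R$ such that $(R,\dots,R)$ lies in its time-rate region for these demands.

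\begin{example}
Take the windows $(0,1]$ and $(0,2]$, so that $c=1$ and there are nine nodes. For the two messages above, both capacity regions are given by $\max(R_1,R_2)+R_2\le1$. On $\cW^+$, mode ${\rm hop}(1)$ delivers the first message and moves the second halfway. Mode ${\rm hop}(2)$ then completes the delivery, giving symmetric rate $1$. On $\cW^-$, one can divide the first phase equally between ${\rm direct}(\{1\})$ and ${\rm direct}(\{1,2\})$, and use the latter throughout the second phase. This gives rate $3/4$, which Theorems~\ref{the:twins} and~\ref{the:value} show to be optimal.
\end{example}

\begin{theorem}
\label{the:twins}
For every pattern $\cI$, the channels $\cW^+$ and $\cW^-$ have the same capacity profile. The symmetric rate of $\cW^+$ is $c$, and that of $\cW^-$ is $c/\rho(\cI)$.
\end{theorem}

\begin{proof}
The first statement is Claim~\ref{claim:profile}. Denote the symmetric rates by $R^+$ and $R^-$.

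We first show that $R^+\ge c$. Let each message have $N=\lfloor(c-\delta)n\rfloor$ bits. Throughout phase $\lambda$, the controller selects ${\rm hop}(\lambda)$ and sends zeros. Each use is active with probability $c/d_\lambda$. With probability tending to one, every phase therefore has at least $N$ active uses.

At the start of phase $\lambda\in I$, nodes $u_{I,\lambda}$ and $u'_{I,\lambda}$ will have $N$-bit strings whose XOR is $m_I$. For $\lambda=f$, these are $m_I$ and the zero string. The two nodes send their strings bit by bit, advancing after each active use. By (H), the next level obtains two strings with the same XOR. In phase $b$, the terminal obtains $m_I$.

We next show that $R^-\le c/\rho(\cI)$. Consider codes on $\cW^-$ of symmetric rate $R>0$, and fix $I=(\alpha,\sigma]$. Let $\bmm'$ denote the messages other than $\bmm_I$, and let $\by^\tau$ denote the outputs of all nodes at time $\tau$. By Fano's inequality,
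$$
nR\le\sum_{\tau\le\sigma n}I(\bmm_I;\by^\tau\mid\by^{[\tau-1]},\bmm')+o(n).
$$
The conditioning determines every input at time $\tau$, including the mode, except the bit sent by $u_{I,f}$. For $\tau\le\alpha n$ it determines that bit too, and the term vanishes. On $\cW^-$, that bit affects the outputs only in an active use of ${\rm direct}(A)$ with $A\supseteq I$. Each remaining term is at most the probability of this event.

Assign an active use of ${\rm direct}(A)$ that occurs in a phase $\lambda\in A$ to the pair $(\lambda,J)$, where $J$ is the largest span with $\lambda\in J\subseteq A$. Let $n\zeta_{\lambda,J}$ be the expected number of uses assigned to $(\lambda,J)$. If $\lambda\in I\subseteq A$, then $I\subseteq J$. Hence
$$
R\le\sum_{(\lambda,J)\text{ serves }I}\zeta_{\lambda,J}+o(1).
$$
A use of ${\rm direct}(A)$ is active with probability $c/d(A)$, and $d(J)\le d(A)$. Hence
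$$
\sum_{J\ni\lambda}d(J)\,\zeta_{\lambda,J}\le c\,d_\lambda+o(1).
$$
Pass to a subsequence along which $\zeta$ converges. In the limit, $\zeta/R$ satisfies \eqref{eq:time} and \eqref{eq:cover} with $\rho=c/R$. Thus $R\le c/\rho(\cI)$.

Finally, the two channels have the same region $\Rout$, so Theorem~\ref{the:approx} gives $R^-\ge R^+/\rho(\cI)$. Both bounds above are therefore equalities.
\end{proof}

\begin{remark}
Any inner bound that is valid for all channels and depends on the channel only through its capacity profile is the same on $\cW^+$ and $\cW^-$. It therefore loses at least the factor $\rho(\cI)$ on $\cW^+$. Likewise, any such outer bound is too large by at least this factor on $\cW^-$. Both bounds of Theorem~\ref{the:approx} thus have the best possible worst-case guarantee, for each pattern separately.
\end{remark}

\vspace{2mm}\noindent
{\bf $\bullet$ An erasure broadcast channel:}
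Without arrivals, concatenation also loses the full factor on a familiar channel. Let $\cI$ consist of the windows $(0,\sigma_j]$, where $\sigma_1<\dots<\sigma_\Lambda$. A source $v_0$ sends one bit per use. Receiver $v_j$, $j\in[\Lambda]$, obtains the bit with probability $p_j=\sigma_1/\sigma_j$ and an erasure otherwise. The source has no output and the receivers have no inputs. A single message is held by $v_0$ and demanded by each $v_j$ at time $\sigma_j$.

\begin{theorem}
\label{the:erasure}
For this problem, $\Rth=[0,\sigma_1]$ and $\Rin=[0,\sigma_1/\rho(\cI)]$.
\end{theorem}

\begin{proof}
The first equality follows from~\cite{SF}: uniform inputs are optimal for every receiver, and $\sigma_jp_j=\sigma_1$. By Theorem~\ref{the:approx}, it remains to bound any positive $R\in\Rin$ from above.

Fix a splitting that witnesses $R\in\Rin$. For a sub-message with label $\ula$, let $\mu_0=0$, and for $\lambda\ge1$ let $\mu_\lambda=\max\{j\ge1:a_j\le\lambda\}$. Since $a_\lambda\le\lambda$, we have $\mu_\lambda\ge\lambda$. Let $r_{\lambda,\mu}$ be the total rate of the sub-messages with $\mu_{\lambda-1}<\mu_\lambda=\mu$. For each $j$, every sub-message has a first phase $\lambda$ with $\mu_\lambda\ge j$, and this $\lambda$ is at most $j$. Therefore
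\begin{equation}
\sum_{\lambda\le j\le\mu}r_{\lambda,\mu}\ge R\qquad\text{for all }j\in[\Lambda].\label{eq:er}
\end{equation}

Now fix $\lambda$. Group the sub-messages counted in $r_{\lambda,\mu}$ into a message $\bmm_\mu$, and set all other rates in $\cN_\lambda$ to zero. Receiver $v_\mu$ demands $\bmm_\mu$, and its side information is part of $\bmm_{>\mu}$. We apply the entropy argument familiar from priority encoding transmission~\cite{PET} (see also~\cite{Li}).

Let $\bx$ be the codeword, of length $N=\lfloor d_\lambda n\rfloor$. Let ${\bf E}_\mu$ be the set of positions not erased at $v_\mu$, and put ${\bf E}_\mu^\tau={\bf E}_\mu\cap[\tau-1]$. For a collection ${\bf u}$ of messages, define
$$
\Phi_\mu({\bf u})=\frac{H(\bx_{{\bf E}_\mu}|{\bf E}_\mu,{\bf u})}{p_\mu}
=\sum_{\tau=1}^{N}H(\bx^\tau|\bx_{{\bf E}^\tau_\mu},{\bf E}^\tau_\mu,{\bf u}).
$$
Coupling the erasures so that ${\bf E}_{\mu+1}\subseteq{\bf E}_\mu$ shows that $0\le\Phi_\mu({\bf u})\le\Phi_{\mu+1}({\bf u})\le N$. Fano's inequality gives
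$$
nr_{\lambda,\mu}/p_\mu\le\Phi_\mu(\bmm_{>\mu})-\Phi_\mu(\bmm_{\ge\mu})+o(n).
$$
Since $\Phi_\mu(\bmm_{>\mu})\le\Phi_{\mu+1}(\bmm_{\ge\mu+1})$, the right sides sum over $\mu$ to at most $N+o(n)$. Thus $\sum_\mu\sigma_\mu r_{\lambda,\mu}\le\sigma_1d_\lambda$.

Set $\xi_{\lambda,(0,\sigma_\mu]}=r_{\lambda,\mu}/R$, and set all other $\xi_{\lambda,J}$ to zero. By the last inequality and \eqref{eq:er}, this satisfies \eqref{eq:time} and \eqref{eq:cover} with $\rho=\sigma_1/R$. Hence $R\le\sigma_1/\rho(\cI)$.
\end{proof}

\section{The value of $\rho$}
\label{sec:value}
We bound $\rho$ from above by continuous schedules and from below by duality.

\begin{claim}
\label{claim:lp}
(a) For each time $t$, let $\nu_t$ be a measure on closed real intervals, depending measurably on $t$. Suppose that its {\em cost}, the integral of interval length under $\nu_t$, is at most $C$ for almost all $t$. Suppose also that
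$$
\int_I\nu_t(\{\text{intervals containing }I\})\,dt\ge1
$$
for every $I\in\cI$. Then $\rho(\cI)\le C$.

(b) Let $w_I\ge0$ and $\pi_\lambda>0$. Suppose that, for every pair $(\lambda,J)$, the windows it serves have total weight $\sum w_I\le\pi_\lambda d(J)$. Then $\rho(\cI)\ge\sum_Iw_I/\sum_\lambda\pi_\lambda d_\lambda$.
\end{claim}

\begin{proof}
(a) Shrink each real interval to the union of the phases it contains. This increases no length and loses no window. Let $\xi_{\lambda,J}$ be the integral, over phase $\lambda$, of the mass of the intervals that shrink to $J$. Then \eqref{eq:time} and \eqref{eq:cover} hold with $\rho=C$.

(b) Multiply \eqref{eq:cover} by $w_I$, sum over $I$, and use \eqref{eq:time}:
$$
\sum_Iw_I\le\sum_{(\lambda,J)}\xi_{\lambda,J}\,\pi_\lambda d(J)\le\rho\sum_\lambda\pi_\lambda d_\lambda.
$$
\end{proof}

\begin{theorem}
\label{the:value}
\mbox{}
\begin{enumerate}
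\item[(i)] If all messages arrive at time $0$, then $\rho(\cI)\le e$. For every $\Lambda$, some such pattern with $\Lambda$ deadlines has $\rho(\cI)\ge e/(1+\Lambda^{-1/2})^2$.
\item[(ii)] For the two windows $(0,\sigma_1]$ and $(0,\sigma_2]$ with $r=\sigma_1/\sigma_2<1$, we have $\rho(\cI)=1/(1-r+r^2)\le4/3$.
\item[(iii)] If the longest window is at most $K$ times as long as the shortest, then $\rho(\cI)\le\log_2(eK)+1$. For integer $K$, the supremum over such patterns is at least $\log_2(eK)-1$.
\item[(iv)] Every pattern with $\Lambda$ phases has $\rho(\cI)\le2e\log_2(\Lambda+1)$, and some such pattern has $\rho(\cI)\ge\log_2(\Lambda+1)-1$.
\end{enumerate}
\end{theorem}

\begin{proof}
Rescaling time does not change $\rho$.

(i) For $t>0$, let $\nu_t$ put mass $1/t$ on $[0,et]$. Its cost is $e$, and window $(0,\sigma]$ receives $\int_{\sigma/e}^\sigma dt/t=1$.

For the lower bound, let $h=\Lambda^{-1/2}$, $\beta=1+h$ and $\sigma_\lambda=\beta^\lambda$. Take $w_I=1$ and $\pi_\lambda=\beta^{1-\lambda}/(e\ln\beta)$. Only spans of the form $(0,\sigma_\mu]$ contain windows. The pair $(\lambda,(0,\sigma_\mu])$ serves $s=\mu-\lambda+1$ windows, and
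$$
s\le\beta^s/(e\ln\beta)=\pi_\lambda\sigma_\mu.
$$
Also $\sum_\lambda\pi_\lambda d_\lambda=(1+\Lambda h)/(e\ln\beta)$. Using $\ln\beta\ge h/(1+h)$ and $\Lambda h=1/h$, we obtain
$$
\rho(\cI)\ge\frac{e\Lambda\ln\beta}{1+\Lambda h}\ge\frac{e}{(1+h)^2}.
$$

(ii) Let $\sigma_2=1$, $\rho=1/(1-r+r^2)$ and $p=\rho(1-r)\in(0,1)$. Take $\xi_{1,\{1\}}=\xi_{2,\{1,2\}}=p$, $\xi_{1,\{1,2\}}=1-p$ and $\xi_{2,\{2\}}=0$. Then \eqref{eq:time} and \eqref{eq:cover} hold with equality. The matching lower bound is Claim~\ref{claim:lp}(b) with $w_{\{1\}}=r$, $w_{\{1,2\}}=1-r$, $\pi_1=1$ and $\pi_2=1-r$.

(iii) Scale the window lengths into $[1,K]$, and let $\kappa=1/(2\ln2)$. Let $\nu_t$ be supported on the intervals $[t-r,t+r]$, where $r$ has density $\kappa/r^2$ on $[1/2,K]$ and an atom of mass $\kappa/K$ at $K$. The cost is
$$
2\kappa(\ln(2K)+1)=\log_2(eK)+1.
$$
For $r\in[1/2,K]$, the radii at least $r$ have total mass $\kappa/r$. A window of length $L\in[1,K]$ therefore receives
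$$
\int_0^L\frac{\kappa\,ds}{\max(s,L-s)}=2\kappa\ln2=1.
$$

For the lower bound, let $\Lambda\ge K$, and take all windows of length at most $K$ with endpoints in $\{0,\dots,\Lambda\}$. Let $\varphi(s)=s\log_2s$, with $\varphi(0)=0$. Take $\pi_\lambda=1$, and give a window of length $L$ the weight
$$
\gamma(L)=\varphi(L+1)-2\varphi(L)+\varphi(L-1)-{\bf 1}\{L=1\}.
$$
These weights are nonnegative, since $\varphi$ is convex and $\gamma(1)=1$. Suppose that $J$ has $u-1$ phases before $\lambda$ and $v-1$ phases after it. By telescoping in both indices, the windows served by $(\lambda,J)$ have total weight at most
$$
\sum_{i=0}^{u-1}\sum_{j=0}^{v-1}\gamma(i+j+1)=\varphi(u+v)-\varphi(u)-\varphi(v)-1.
$$
Here $\varphi(u+v)-\varphi(u)-\varphi(v)$ is $u+v$ times the binary entropy of $u/(u+v)$. The total is thus at most $u+v-1=d(J)$. Claim~\ref{claim:lp}(b) gives
\begin{equation}
\rho(\cI)\ge\frac1\Lambda\sum_{L=1}^K(\Lambda-L+1)\gamma(L).\label{eq:low}
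\end{equation}
As $\Lambda\to\infty$, the right side tends to
$$
\varphi(K+1)-\varphi(K)-1\ge\varphi'(K)-1=\log_2(eK)-1.
$$

(iv) For $K=\Lambda$, the right side of \eqref{eq:low} equals $\varphi(\Lambda+1)/\Lambda-1$. This gives the lower bound.

For the upper bound, we show by induction that a pattern with $N\ge2$ endpoints has a schedule, as in Claim~\ref{claim:lp}(a), of cost at most $2e\log_2N$. We may always set $\nu_t=0$ outside the windows. Let $t^*$ be a median endpoint. At time $t\ne t^*$, put mass $1/|t-t^*|$ on the interval with center $t^*$ and radius $e|t-t^*|$. This costs $2e$.

Suppose that the closure of a window contains $t^*$, and that its farther endpoint is at distance $s$ from $t^*$. This window receives at least $\int_{s/e}^sdr/r=1$. Every other window lies strictly on one side of $t^*$, and each side has at most $N/2$ endpoints. The inductive schedules for the two sides occupy disjoint times, so together they add at most $2e\log_2(N/2)$ to the cost. Taking $N=\Lambda+1$ completes the proof.
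\end{proof}

\begin{remark}
The example in~\cite[Section V]{LE} is the channel of Theorem~\ref{the:erasure} with deadlines $(1/2,1)$. By part (ii), concatenation achieves exactly $3/8$ there, while the optimum is $1/2$. That example is therefore a worst case among all networks with two deadlines and all messages present at time zero.
\end{remark}

\section{Conclusions}
\label{sec:conclude}
For every pattern $\cI$, the capacity profile of a discrete memoryless network determines its time-rate region up to the factor $\rho(\cI)$, and in the worst case up to no smaller factor. Concatenation of block codes attains this guarantee. The supremum of the factor is $e$ for deadlines alone, and it grows logarithmically with the ratio of window lengths when arrivals are allowed.

The channels $\cW^+$ and $\cW^-$ are designed for the separation, and their size grows with the pattern. We have not determined the corresponding factor for restricted classes, such as Gaussian networks, or the exact additive constant in Theorem~\ref{the:value}(iii).

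\end{document}
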